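# RETRACTION-INDEPENDENT VARIATIONAL SUFFICIENCY FOR NONSMOOTH OPTIMIZATION ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold variational sufficient condition for minimizing $f+\theta\circ g$ is defined through a retraction, and its strong version is known not to depend on this choice. We ask the converse question: which problems satisfy the condition under *every* retraction? For $C^2$ data we attach a number $\kappa\in[-\infty,\infty]$ to a stationary pair and show that the answer is $\kappa=+\infty$. For $C^3$ data and any closed convex $\theta$, this forces the strong condition unless the Hessian of the Lagrangian is zero. For polyhedral $\theta$ and analytic data in dimension at least two, we determine all exceptions. For a semidefinite constraint with a first-order kink, an exception requires the dimension to be at most the deficiency of strict complementarity, and this bound is attained. For homogeneous linear matrix inequalities, the possible dimensions are given by the Radon–Hurwitz numbers. At the other end, $\kappa>-\infty$ characterizes the local well-posedness of proximal subproblems for all stepsizes. This condition is strictly weaker than variational sufficiency under *some* retraction, yet it still gives local duality and multiplier convergence for the Riemannian augmented Lagrangian method.

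**Key words.** nonsmooth optimization on Riemannian manifolds, variational sufficiency, retraction, augmented Lagrangian method, Radon–Hurwitz numbers

**MSC codes.** 90C30, 90C46, 49J52, 65K05

## 1. Introduction

We study composite problems of the form

$$
\begin{array}{ll}\min & f(x)+\theta(g(x))\\ \text{s.t.} & x\in\mathcal M,\end{array}\tag{1.1}
$$

where $\mathcal M$ is an $n$-dimensional Riemannian manifold, $\mathbb Y$ is a Euclidean space, $f:\mathcal M\to\mathbb R$ and $g:\mathcal M\to\mathbb Y$ are of class $C^2$, and $\theta:\mathbb Y\to(-\infty,\infty]$ is proper, closed and convex. Put $L(x,y)=f(x)+\langle y,g(x)\rangle$ and, for $\rho>0$,

$$
l^\rho(x,y)=\min_u\Big\{f(x)+\theta(g(x)+u)-\langle y,u\rangle+\frac\rho2\|u\|^2\Big\}.\tag{1.2}
$$

The Riemannian augmented Lagrangian method (RALM) [20, 21] iterates

$$
x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal U}l^{\rho_k}(x,y^k),\qquad y^{k+1}=y^k+\tilde\rho_k\nabla_yl^{\rho_k}(x^{k+1},y^k).\tag{1.3}
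$$

Throughout, $(\bar x,\bar y)$ is a stationary pair, meaning that $\operatorname{grad}_xL(\bar x,\bar y)=0$ and $\bar y\in\partial\theta(\bar z)$, where $\bar z=g(\bar x)$. We write $H=\operatorname{Hess}_xL(\bar x,\bar y)$.

In Euclidean spaces, local convergence without uniqueness of multipliers has been proved under second-order sufficiency [6, 8] and under Rockafellar's variational sufficient condition [15, 16]. The latter makes $l^\rho(\cdot,y)$ locally convex for all $y$ near $\bar y$. Zhou, Ding and Zhang [21] carried it to manifolds by pulling (1.1) back to $T_{\bar x}\mathcal M$ with a retraction. They proved that the strong version is independent of the retraction. Using [15, 18], they also identified it with the manifold strong second-order sufficient condition (M-SSOSC) for polyhedral, second-order cone and semidefinite models.

Their duality theory needs only the plain version, and that version does depend on the retraction. Take $\theta=0$ and $f(x)=x_3^2$ on the unit sphere of $\mathbb R^3$, at $\bar x=e_1$. The orthographic and projective retractions are both of second order [2]. The first pulls $f$ back to the convex function $\xi_3^2$. The second gives $\xi_3^2/(1+\xi_2^2+\xi_3^2)$, which is not convex near the origin. We are therefore led to ask:

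> *Which problems are variationally sufficient under every retraction? Is strong variational sufficiency the only way for this to happen?*

We answer through a *convexity margin* $\kappa$, which compares the generalized Hessians of $l^\rho$ with the norm of its gradient. Every retraction works exactly when $\kappa=+\infty$ (Theorem 3.3). Call the pair *exceptional* if every retraction works but the strong condition fails. Call $\bar x$ a *kink* if $\operatorname{grad}_xL(\bar x,y)\ne0$ for some $y\in\partial\theta(\bar z)$. For $C^3$ data we prove the following.

1. For arbitrary $\theta$, an exceptional pair has $H=0$. If $H\neq0$ and the strong condition fails, then almost every choice of the second derivative of the retraction destroys variational sufficiency (Theorem 4.2).
2. For polyhedral $\theta$ and $n\ge2$, there are no exceptions at a kink. For analytic data, all exceptions are recognized from the leading Taylor forms of the functions $L(\cdot,y)$ (Theorem 4.5).
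3. For the semidefinite cone, exceptions at a kink do occur. They require $n\le\dim(\ker\bar z\cap\ker\bar y)$ and, if $n\ge 2$, the failure of Robinson's condition. The dimension bound is sharp. For homogeneous linear matrix inequalities, the exceptions correspond to linear spaces of nonsingular symmetric matrices (Theorems 4.6 and 4.7).

Thus requiring all retractions gives little beyond the strong condition. The margin also supplies a weak intrinsic condition, $\kappa>-\infty$, which holds as soon as one retraction works. We characterize it by proximal subproblems and derive local duality and convergence of RALM from it (Theorems 5.2 and 5.3). It covers a polynomial problem in $\mathbb R^4$ for which second-order sufficiency fails and no retraction works.

The closest earlier result is the implication from the strong condition to all retractions in [21, Theorem 4.7 and Remark 4.8]. We know of no earlier converse. Recent studies of variational convexity and sufficiency [4, 7, 11] keep the linear structure fixed, and retraction-convexity in [9] refers to a given retraction. The papers [5, 19] ask whether *some* metric or connection makes a smooth function convex. The condition $\kappa>-\infty$ is a homogeneous relative of Poliquin's primal-lower-nice property [12]: the permitted negative curvature at a subgradient $v$ is $C\|v\|$ instead of $C(1+\|v\|)$.

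Section 2 fixes the notation, and Section 3 introduces the margin. Section 4 treats the case $\kappa=+\infty$, and Section 5 the case $\kappa>-\infty$. Applications and examples follow in Section 6, and Section 7 concludes.

## 2. Preliminaries and notations

We use the terminology of [1]. Only the restriction $R=R_{\bar x}$ of a retraction to a neighborhood of $0\in T_{\bar x}\mathcal M$ matters here. We write $h_R=h\circ R$ and $\operatorname{Exp}=\operatorname{Exp}_{\bar x}$.

For $x=R(\xi)$ and $w=DR(\xi)\zeta$, let $a_R(x)[w,w]$ be the covariant acceleration of $t\mapsto R(\xi+t\zeta)$ at $t=0$. This defines a smooth symmetric tensor near $\bar x$, with norm $\|a_R(x)\|=\max_{\|w\|=1}\|a_R(x)[w,w]\|$. Differentiating a $C^2$ function $h$ twice along this curve gives

$$
\langle\zeta,\nabla^2h_R(\xi)\zeta\rangle=\langle w,\operatorname{Hess}h(x)w\rangle+\langle\operatorname{grad}h(x),a_R(x)[w,w]\rangle.\tag{2.1}
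$$

If $\psi$ is smooth and $\psi(\xi)=\xi+O(\|\xi\|^2)$, a cutoff in a local trivialization extends the germ $R=\operatorname{Exp}\circ\psi$ to a retraction on $T\mathcal M$. It satisfies $a_R(\bar x)=D^2\psi(0)$. The extension can be taken of second order if $\psi(\xi)=\xi+O(\|\xi\|^3)$.

By [15, Theorems 1 and 2] and [21, Proposition 4.2], the manifold variational sufficient condition can be stated in the following equivalent form.

**Definition 2.1.** *Variational sufficiency holds under $R$ at level $\rho$ if there is a convex neighborhood $\mathcal W\times\mathcal Y$ of $(0,\bar y)$ such that $l^\rho_R(\cdot,y)$ is convex on $\mathcal W$ for every $y\in\mathcal Y$. It is strong if these functions are strongly convex with a common modulus. We call $R$ admissible if variational sufficiency holds under $R$ at some level.*

The level and the neighborhood are allowed to depend on $R$.

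Let $P=\operatorname{prox}_\theta$, $y(p)=p-P(p)$ and $\bar p=\bar z+\bar y$. The map $p\mapsto(P(p),y(p))$ parametrizes $\operatorname{gph}\partial\theta$ and sends $\bar p$ to $(\bar z,\bar y)$. Let $\mathcal J(p)$ be the set of limits of Jacobians $P'(p^\nu)$ with $p^\nu\to p$. The map $\mathcal J$ has closed graph, and each $J\in\mathcal J(p)$ is symmetric with $0\preceq J\preceq I$. Define

$$
G_\rho(J)=(I-J)\big(J+\rho^{-1}(I-J)\big)^{-1}\succeq0.\tag{2.2}
$$

Diagonalizing $J$ shows that $G_\rho(J)d=0$ when $Jd=d$, and that otherwise $\langle d,G_\rho(J)d\rangle$ is strictly increasing in $\rho$.

For $h$ with locally Lipschitz gradient and a continuous function $\omega$, we write $\nabla^2h\succeq\omega I$ if this holds almost everywhere. Equivalently, it holds in the sense of distributions, or at every point where $\nabla h$ is differentiable.

## 3. The convexity margin

The perturbation variable in (1.2) allows the point of $\mathcal M$ and the point of $\operatorname{gph}\partial\theta$ to move independently. The next lemma, a neighborhood version of the Hessian formula in [15, Theorem 3], records this.

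**Lemma 3.1.** *Fix $R$, $\rho>0$ and $\sigma,c\in\mathbb R$. The following statements are equivalent:*

(i) *There is a neighborhood $\mathcal W\times\mathcal Y$ of $(0,\bar y)$ such that $h=l^\rho_R(\cdot,y')$ satisfies $\nabla^2h\succeq(\sigma+c\|\nabla h\|)I$ on $\mathcal W$ for every $y'\in\mathcal Y$.*

(ii) *For all $(\xi,p)$ near $(0,\bar p)$ and all $J\in\mathcal J(p)$,*

$$
\nabla^2_{\xi\xi}L_R(\xi,y(p))+Dg_R(\xi)^*G_\rho(J)Dg_R(\xi)\succeq\big(\sigma+c\|\nabla_\xi L_R(\xi,y(p))\|\big)I.\tag{3.1}
$$

*Proof.* With $e_\rho(q)=\min_z\{\theta(z)+\frac\rho2\|z-q\|^2\}$ we have

$$
l_R^\rho(\xi,y')=f_R(\xi)+e_\rho\big(g_R(\xi)+y'/\rho\big)-\|y'\|^2/(2\rho).
$$

The map $q(p)=P(p)+y(p)/\rho$ is Lipschitz and strongly monotone, and $\nabla e_\rho(q(p))=y(p)$. Hence setting $y'=\rho(q(p)-g_R(\xi))$ defines a local bi-Lipschitz change of variables $(\xi,p)\mapsto(\xi,y')$. It sends $(0,\bar p)$ to $(0,\bar y)$, and $\nabla h(\xi)=\nabla_\xi L_R(\xi,y(p))$.

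If $J=P'(p)$ exists, then $\nabla e_\rho$ has derivative $G_\rho(J)$ at $q(p)$. So $\nabla^2h(\xi)$ exists and equals the left side of (3.1). Taking limits in $p$ shows that (i) implies (ii).

Conversely, (ii) and Rademacher's theorem give the inequality in (i) for almost every $(\xi,y')$. It thus holds in the sense of distributions for almost every $y'$. By continuity of $\nabla_\xi l_R^\rho$, it holds for every $y'$. ∎

The intrinsic counterparts of the terms in (3.1) are

$$
v(x,p)=\operatorname{grad}_xL(x,y(p)),\qquad A_\rho(x,p,J)=\operatorname{Hess}_xL(x,y(p))+Dg(x)^*G_\rho(J)Dg(x).
$$

By Lemma 3.1 and (2.1), $R$ is admissible at level $\rho$ if and only if

$$
\langle w,A_\rho(x,p,J)w\rangle+\langle v(x,p),a_R(x)[w,w]\rangle\ge0\tag{3.2}
$$

for all $(x,p)$ near $(\bar x,\bar p)$, $J\in\mathcal J(p)$ and $w\in T_x\mathcal M$. Since $v(\bar x,\bar p)=0$ and $\mathcal J$ has closed graph, the strong condition holds at level $\rho$ if and only if

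$$
A_\rho(\bar x,\bar p,J)\succ0\quad\text{for all }J\in\mathcal J(\bar p).\tag{3.3}
$$

This is the criterion of [21, Theorem 4.7].

**Definition 3.2.** *The convexity margin $\kappa$ of $(\bar x,\bar y)$ is the supremum of all $c\in\mathbb R$ for which there is $\rho>0$ such that*

$$
A_\rho(x,p,J)\succeq c\,\|v(x,p)\|\,I\quad\text{for all }(x,p)\text{ near }(\bar x,\bar p),\ J\in\mathcal J(p).\tag{3.4}
$$

*If there is no such $c$, we set $\kappa=-\infty$.*

A positive margin is exactly the radius of the largest ball of accelerations, centered at zero, in which all retractions are admissible.

**Theorem 3.3.** *For $r\in(0,\infty]$, we have $\kappa\ge r$ if and only if every retraction with $\|a_R(\bar x)\|<r$ is admissible. In particular, every retraction is admissible if and only if $\kappa=+\infty$. Moreover, $\kappa\ge-\|a_R(\bar x)\|$ for any admissible $R$.*

*Proof.* If $\|a_R(\bar x)\|<c<\kappa$, then (3.4) and the continuity of $a_R$ give (3.2). The last assertion follows from (3.2) in the same way.

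Suppose that all retractions with $\|a_R(\bar x)\|<r$ are admissible. Fix $s\in(0,r)$ and $\varepsilon\in(0,1)$. Choose finitely many unit vectors $e_i\in T_{\bar x}\mathcal M$ such that $\max_i\langle v,e_i\rangle\ge(1-\varepsilon)\|v\|$ for all $v$. The retractions
$$
R_i(\xi)=\operatorname{Exp}\big(\xi-\tfrac s2\|\xi\|^2e_i\big)
$$
satisfy $a_{R_i}(\bar x)[w,w]=-s\|w\|^2e_i$. Since $G_\rho$ is nondecreasing in $\rho$, they satisfy (3.2) at a common level and on a common neighborhood.

Identify nearby tangent spaces by an orthonormal frame. After shrinking the neighborhood, we have
$$
A_\rho\succeq\big(s\langle v,e_i\rangle-\varepsilon\|v\|\big)I\quad\text{for every }i.
$$
Hence $\kappa\ge s(1-\varepsilon)-\varepsilon$. Let $\varepsilon\downarrow0$ and $s\uparrow r$. ∎

*Remark* 3.4. Fix any retraction $R$ and put $\sigma=0$. Since $a_R$ is locally bounded, $\kappa=+\infty$ means that for every $c$ the statements of Lemma 3.1 hold for some $\rho$. Likewise, $\kappa>-\infty$ means that they hold for some $c$ and $\rho$. These two properties are therefore independent of the Riemannian metric as well.

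## 4. Variational sufficiency under every retraction

In this section $f$ and $g$ are of class $C^3$. By Theorem 3.3, the pair $(\bar x,\bar y)$ is exceptional when $\kappa=+\infty$ and (3.3) fails for every $\rho$.

### 4.1. General convex functions

We first find a direction in which neither $L$ nor $\theta$ contributes curvature.

**Lemma 4.1.** *Suppose that some retraction is admissible and the strong condition fails. Then there are a unit vector $w\in T_{\bar x}\mathcal M$ and $J\in\mathcal J(\bar p)$ such that $Hw=0$ and $JDg(\bar x)w=Dg(\bar x)w$.*

*Proof.* By (3.2), there is $\rho$ with $A_\rho(\bar x,\bar p,J)\succeq0$ for all $J\in\mathcal J(\bar p)$. As (3.3) fails at level $2\rho$, some $J$ and some unit vector $w$ satisfy
$$
0\le\langle w,A_\rho w\rangle\le\langle w,A_{2\rho}w\rangle\le0.
$$
The strict monotonicity noted after (2.2) forces $Jd=d$ for $d=Dg(\bar x)w$. Thus $G_\rho(J)d=0$. Since $A_\rho\succeq0$, we get $0=A_\rho w=Hw$. ∎

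**Theorem 4.2.** *Let $\theta$ be any proper closed convex function, let $f,g$ be $C^3$, and suppose that the strong condition fails at $(\bar x,\bar y)$.*

(a) *The accelerations $a_R(\bar x)$ of all admissible retractions lie in one affine subspace of codimension $\operatorname{rank}H$ in the space of symmetric bilinear maps $T_{\bar x}\mathcal M\times T_{\bar x}\mathcal M\to T_{\bar x}\mathcal M$.*

(b) *If $H\ne0$ and $f,g$ are $C^4$, then for each $\rho$ some second-order retraction is not admissible at level $\rho$.*

*Consequently, for $C^3$ data with $H\neq0$, variational sufficiency holds under every retraction if and only if it is strong.*

*Proof.* We may assume that some retraction is admissible. Fix $w$ and $J$ from Lemma 4.1, and define

$$
q_R(\xi)=\langle w,\nabla^2_{\xi\xi}L_R(\xi,\bar y)w\rangle+\langle Dg_R(\xi)w,G_\rho(J)Dg_R(\xi)w\rangle.
$$

Then $q_R(0)=0$. The second term is $O(\|\xi\|^2)$ for every $\rho$, because $G_\rho(J)Dg_R(0)w=0$.

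(a) Let $R$ be admissible at level $\rho$. Lemma 3.1 with $p=\bar p$ gives $q_R\ge0$ near $0$. Hence $\nabla q_R(0)=0$, that is,
$$
D^3_\xi L_R(0,\bar y)[w,w,\zeta]=0\quad\text{for all }\zeta.
$$
Write $R=\operatorname{Exp}\circ\psi$ and $B=D^2\psi(0)=a_R(\bar x)$. By stationarity and the chain rule, this equation reads
$$
D^3_\xi L_{\operatorname{Exp}}(0,\bar y)[w,w,\zeta]+\langle HB[w,w],\zeta\rangle+2\langle Hw,B[w,\zeta]\rangle=0.
$$
The last term vanishes. So $HB[w,w]$ is the same vector for all admissible $R$. The linear map $B\mapsto HB[w,w]$ has rank equal to $\operatorname{rank}H$, which proves (a).

(b) We may assume that $\operatorname{Exp}$ is admissible at level $\rho$. Then $0\le q_{\operatorname{Exp}}(\xi)\le C\|\xi\|^2$ near $0$. Let $e$ be a unit eigenvector of $H$ with eigenvalue $\lambda\ne0$, so that $e\perp w$. For the second-order retraction
$$
R(\xi)=\operatorname{Exp}\big(\xi-t\langle w,\xi\rangle^2\langle e,\xi\rangle e\big)
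$$
we obtain
$$
q_R(se)=q_{\operatorname{Exp}}(se)-2ts\langle\nabla_\xi L_{\operatorname{Exp}}(se,\bar y),e\rangle\le(C-2t\lambda)s^2+O(|s|^3).
$$
If $2t\lambda>C$, this is negative for small $s\neq0$. ∎

*Remark* 4.3. Both hypotheses of the final assertion are needed. Take $\theta=0$ and $\bar x=0\in\mathbb R^2$. The function $\|x\|^4$ is exceptional and has $H=0$. The $C^2$ function $x_1^2+\|x\|^{5/2}$ is exceptional and has $H\ne0$: its Hessian is at least $\frac52\|x\|^{1/2}I$, while its gradient is $O(\|x\|)$.

### 4.2. Polyhedral functions

It remains to understand the case $H=0$. Here kinks matter. For real-valued $\theta$, a kink is a point where the objective is not differentiable. For a nonlinear program, it is a point where some active constraint has a nonzero gradient.

The *order* of a smooth function $h$ at $\bar x$ is the degree of the first nonzero term $h_0$ in the Taylor series of $h-h(\bar x)$. It is $\infty$ if there is no such term. The *leading form* $h_0$ is a polynomial on $T_{\bar x}\mathcal M$ that does not depend on the chart. We call $h$ *definite* at $\bar x$ if its order is finite and $\nabla^2h_0(\xi)\succ0$ for all $\xi\ne0$.

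**Lemma 4.4.** *Let $h$ be smooth near $0\in\mathbb R^n$ and of finite order $k\ge2$. If $\nabla^2h(\xi)+C\|\xi\|^kI\succeq\|\nabla h(\xi)\|I$ near $0$ for some $C$, then $h$ is definite.*

*Proof.* Put $\xi=su$, divide by $s^{k-2}$ and let $s\downarrow0$. This shows that $h_0$ is convex. Hence $h_0\ge0$ and $k$ is even.

Suppose that $\nabla^2h_0(u)w=0$ for unit vectors $u,w$. We can arrange that $\nabla h_0(u)\ne0$. Indeed, otherwise $h_0$ vanishes on $\mathbb Ru$ and, being convex, is constant on each parallel line. Then $\nabla^2h_0(u')u=0$ for every $u'$, and we replace $(u,w)$ by $(u',u)$ with $\nabla h_0(u')\ne0$.

Now evaluate the assumed inequality in the direction $w$ at $\xi=su$ and $\xi=-su$, and add. On the left, the terms of degree $k-2$ vanish and those of degree $k-1$ cancel. We get $O(s^k)\ge2s^{k-1}\|\nabla h_0(u)\|$ as $s\downarrow0$, a contradiction. ∎

**Theorem 4.5.** *Let $\theta$ be polyhedral and $n\ge2$.*

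(a) *If $f,g$ are $C^3$ and $\bar x$ is a kink, then variational sufficiency holds under every retraction if and only if it is strong.*

(b) *Let $f,g$ be real analytic in some chart around $\bar x$. Then variational sufficiency holds under every retraction if and only if it is strong or the following holds:*

$$
L(\cdot,y)\text{ is locally constant or definite at }\bar x,\text{ for every }y\in\partial\theta(\bar z)\text{ near }\bar y.\tag{4.1}
$$

*Proof.* Let $T$ be the tangent cone of the polyhedron $\partial\theta(\bar z)$ at $\bar y$. For small $d$, the difference $\theta(\bar z+d)-\theta(\bar z)$ is the support function of $\partial\theta(\bar z)$ at $d$. Therefore
$$
y(\bar p+d)=\bar y+\Pi_T(d),\qquad P(\bar p+d)=\bar z+\Pi_{T^\circ}(d)
$$
for small $d$, where $\Pi$ denotes the metric projection.

Let $F$ be a face of $T$, and let $N$ be the normal cone of $T$ along $\operatorname{ri}F$. On the open set $\operatorname{ri}F+\operatorname{ri}N$ we have $\Pi_T=\Pi_{\operatorname{span}F}$. This gives the following fact.

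(F) For small $\eta\in\operatorname{ri}F$, there are points $p$ arbitrarily near $\bar p+\eta$ with $y(p)=\bar y+\eta$ and $G_\rho(P'(p))=\rho\Pi_{\operatorname{span}F}$.

Write $h_\eta=\langle\eta,g\rangle$, and let $E_0$ be the lineality space of $T$.

(a) Suppose that the pair is exceptional. Then $H=0$ by Theorem 4.2. Let $\eta\in\operatorname{ri}F$, and suppose that a unit vector $w$ satisfies $Dg(\bar x)w\perp F$. Apply (3.4) at $\bar x$, using (F) for $t\eta$ with $t>0$ small. After division by $t$,
$$
\langle w,\operatorname{Hess}h_\eta(\bar x)w\rangle\ge c\|Dg(\bar x)^*\eta\|.
$$
Since $c$ is arbitrary, $Dg(\bar x)^*\eta=0$.

Every $J\in\mathcal J(\bar p)$ has range in $\operatorname{span}T^\circ=E_0^\perp$. So the vector $w$ of Lemma 4.1 serves for $F=E_0$, and $Dg(\bar x)^*$ vanishes on $E_0$.

The cone $T$ is generated by $E_0$ and its faces of the form $F=E_0+\mathbb R_+\eta$. For such a face, $n\ge2$ allows us to choose a unit vector $w\perp Dg(\bar x)^*\eta$. Then $Dg(\bar x)w\perp F$, and again $Dg(\bar x)^*\eta=0$. Thus $Dg(\bar x)^*$ vanishes on $T\supset\partial\theta(\bar z)-\bar y$, and $\bar x$ is not a kink.

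(b) Suppose that the pair is exceptional, and work in normal coordinates. Fix $y\in\partial\theta(\bar z)$ near $\bar y$. Let $F$ be the face with $y-\bar y\in\operatorname{ri}F$, and put $E=\operatorname{span}F$. By Remark 3.4 with $c=1$ and by (F),

$$
\nabla^2_{\xi\xi}L(\xi,y+\eta)+\rho Dg(\xi)^*\Pi_EDg(\xi)\succeq\|\nabla_\xi L(\xi,y+\eta)\|I\tag{4.2}
$$

for small $\xi$ and small $\eta\in E$.

Let $k$ be the order of $L(\cdot,y)$, and let $k_0$ be the least order of $h_\eta$ over $\eta\in E$. Both are at least $2$ by the proof of (a). If $k_0<\infty$, the second term in (4.2) is $O(\|\xi\|^{2k_0-2})$, hence $O(\|\xi\|^{k_0})$. If $k_0=\infty$, it is zero.

Suppose that $k_0<k$, and choose a small $\eta\in E$ with $h_\eta$ of order $k_0$. By Lemma 4.4, both functions $L(\cdot,y\pm\eta)$ are definite. Their leading forms are opposite, which is impossible. Hence $k_0\ge k$. If $k<\infty$, Lemma 4.4 now shows that $L(\cdot,y)$ is definite. If $k=\infty$, it is locally constant by analyticity. This proves (4.1).

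Conversely, assume (4.1). Let $\eta_1,\dots,\eta_s$ generate $T$ as a cone. Let $k_j$ be the order of $h_{\eta_j}$, and $k$ that of $L(\cdot,\bar y)$. If $k_j<k$, then (4.1) at $\bar y+t\eta_j$ shows that $h_{\eta_j}$ is definite.

By Carathéodory's theorem, $y(p)=\bar y+\sum_jt_j\eta_j$ with $t_j\ge0$ and $t_j=O(\|p-\bar p\|)$. Put
$$
\omega=\|\xi\|^{k-2}+\sum_{k_j<k}t_j\|\xi\|^{k_j-2},
$$
omitting the first term if $k=\infty$. The functions $t_jh_{\eta_j}$ with $k_j\geq k$ are constant if $k=\infty$. Otherwise, for $p$ near $\bar p$, their Hessians are absorbed by that of $L(\cdot,\bar y)$. Hence there are $c_1,c_2>0$ such that
$$
\nabla^2_{\xi\xi}L(\xi,y(p))\succeq c_1\omega I,\qquad\|\nabla_\xi L(\xi,y(p))\|\le c_2\,\omega\|\xi\|
$$
near $(0,\bar p)$. Since $G_\rho\succeq0$, Remark 3.4 gives $\kappa=+\infty$. ∎

With $\theta=0$, part (b) settles the corresponding question for the retractional convexity of [21, Remark 4.9] at critical points of analytic functions. For example, $(x_1^2+x_2^2)^2$ is convex near the origin in every chart, whereas $x_1^4+x_2^4$ and $x_1^2+x_2^4$ are not.

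### 4.3. The semidefinite cone

Let $\theta$ be the indicator function of $\mathbb S^m_+$. The projection $P$ is differentiable exactly at nonsingular matrices, and it is smooth there. Write $p=\sum_i\lambda_iq_iq_i^\top$ with orthonormal $q_i$, and put $\lambda^\pm=\max\{\pm\lambda,0\}$. In this eigenbasis, $P'(p)$ multiplies the $(i,j)$ entry by $(\lambda_i^++\lambda_j^+)/(|\lambda_i|+|\lambda_j|)$; see [17]. Thus

$$
\langle W,G_\rho(P'(p))W\rangle=\sum_{i,j}\frac{\lambda_i^-+\lambda_j^-}{\lambda_i^++\lambda_j^++(\lambda_i^-+\lambda_j^-)/\rho}\,(q_i^\top Wq_j)^2.\tag{4.3}
$$

Let $\mathcal B=\ker\bar z\cap\ker\bar y$. Its dimension is the deficiency of strict complementarity. Robinson's condition says that $\bar z+Dg(\bar x)w_0\succ0$ for some $w_0$.

**Theorem 4.6.** *Let $\theta$ be the indicator function of $\mathbb S^m_+$, let $f,g$ be $C^3$, and let $\bar x$ be a kink. Assume that $n>\dim\mathcal B$, or that $n\ge2$ and Robinson's condition holds. Then variational sufficiency holds under every retraction if and only if it is strong.*

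*Proof.* Suppose that the pair is exceptional, so that $H=0$. Write $W(w)=Dg(\bar x)w$, and let $\Pi$ be the orthogonal projector onto $\mathcal B$.

*Step 1: $W(w')\bar y=0$ for all $w'$.* Take $w$ and $J=\lim P'(p^\nu)$ from Lemma 4.1. In (4.3) at $p^\nu$, the weights involving an eigenvalue that tends to a negative eigenvalue of $\bar p$ stay bounded away from zero. Since $G_\rho(J)W(w)=0$, it follows that $W(w)\bar y=0$.

For $S\in\mathbb R^{m\times m}$ and $\delta>0$, put $M_t=I+tS$ and
$$
y_t=M_t^\top\bar yM_t,\qquad p_t=M_t^{-1}(\bar z+\delta\Pi)M_t^{-\top}+y_t.
$$
For small $t$, the matrix $p_t$ is nonsingular and
$$
y(p_t)=y_t=\bar y+t\eta+O(t^2),\qquad\eta=S^\top\bar y+\bar yS.
$$
The quantity (4.3) for $W(w)$ at $p_t$ is smooth in $t$, nonnegative, and zero at $t=0$. Hence it is $O(t^2)$.

Given $c$, choose $\rho$ as in (3.4) and then $\delta$ small. Apply (3.4) at $(\bar x,p_t)$, divide by $t$, and let $t\downarrow0$. This gives
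$$
\langle w,\operatorname{Hess}\langle\eta,g\rangle(\bar x)w\rangle\ge c\|Dg(\bar x)^*\eta\|.\tag{4.4}
$$
So $Dg(\bar x)^*\eta=0$. Equivalently, $\operatorname{tr}(W(w')\bar yS)=0$ for all $w'$ and $S$, which proves the claim.

*Step 2.* Let $\mathcal A(w)$ be the compression of $W(w)$ to $\mathcal B$. We claim that, for unit vectors $w$ and $b\in\mathcal B$,

$$
\mathcal A(w)b=0\quad\Longrightarrow\quad b^\top\mathcal A(w')b=0\ \text{ for all }w'.\tag{4.5}
$$

Take $p=\bar z+\bar y+\delta(\Pi-bb^\top)-tbb^\top$ with small $\delta,t>0$, so that $y(p)=\bar y-tbb^\top$. By Step 1 and $\mathcal A(w)b=0$, the only nonzero terms of (4.3) for $W(w)$ pair $b$ with an eigenvector of $\bar z$ having a positive eigenvalue. Their sum is at most $Ct$, with $C$ independent of $\rho$, $\delta$ and $t$. Now (3.4) gives
$$
C-\langle w,\operatorname{Hess}(b^\top gb)(\bar x)w\rangle\ge c\|Dg(\bar x)^*(bb^\top)\|
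$$
for every $c$. This proves (4.5).

*Step 3.* Every $y\in\partial\theta(\bar z)$ is supported on $\ker\bar z=\mathcal B\oplus\operatorname{range}\bar y$. Since $\bar x$ is a kink, Step 1 shows that $\mathcal A\ne0$. Choose a unit vector $b\in\mathcal B$ for which $b^\top\mathcal A(\cdot)b$ is not identically zero. By (4.5), the map $w\mapsto\mathcal A(w)b$ is injective. Hence $n\le\dim\mathcal B$.

If Robinson's condition holds, then $\mathcal A(w_0)\succ0$. If also $n\ge2$, take $w_1$ independent of $w_0$. The pencil $\mathcal A(w_1)-s\mathcal A(w_0)$ is singular for some real $s$. A unit kernel vector $b$ has $b^\top\mathcal A(w_0)b>0$, contradicting (4.5). Both alternative assumptions are therefore violated. ∎

In contrast to the polyhedral case, a kink alone is not enough. For a positive integer $s=2^{4a+b}s'$ with $s'$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\operatorname{RH}(s)=8a+2^b$. Put $\operatorname{RH}(s)=0$ for noninteger $s$. Adams, Lax and Phillips [3] proved that the largest dimension of a subspace of $\mathbb S^r$ whose nonzero elements are all nonsingular is $\operatorname{RH}(r/2)+1$.

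**Theorem 4.7.** *Let $\mathcal M=\mathbb R^n$, $f=0$ and $(\bar x,\bar y)=(0,0)$, and let $\theta$ be the indicator function of $\mathbb S^m_+$.*

(a) *If $n\le m$, regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^m$ and put $g(x)=e_1x^\top+xe_1^\top-\|x\|^2I$. Then $\bar x$ is a kink, $\dim\mathcal B=m$, and the pair is exceptional.*

(b) *If $g\neq0$ is linear, then $\bar x$ is a kink, and the pair is exceptional if and only if all matrices $g(w)$ with $w\ne0$ have the same kernel. For $1\le r\le m$, such a map with common rank $r$ exists if and only if $n\le\operatorname{RH}(r/2)+1$.*

*Proof.* In both cases $g(0)=0$ and $Dg(0)\ne0$, so $\bar x$ is a kink. The strong condition fails because $H=0$ and $I\in\mathcal J(0)$.

Put $h_b(x)=-b^\top g(x)b$. For nonsingular $p$ we have $L(\cdot,y(p))=\sum_i\lambda_i^-h_{q_i}$. With $\rho=1$, the sum (4.3) is at least $\sum_i\lambda_i^-\|Wq_i\|^2/\|p\|_2$. To prove $\kappa=+\infty$, it therefore suffices to show that for each $c>0$,

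$$
\langle w,\nabla^2h_b(x)w\rangle+\frac{\|(Dg(x)w)b\|^2}{\|p\|_2}\ge c\|\nabla h_b(x)\|\tag{4.6}
$$

for all unit vectors $w,b$ and all small $x$ and $p\neq 0$. Inequality (3.4) at singular $p$ then follows by taking limits.

(a) Here $\nabla^2h_b=2I$ and $\|\nabla h_b(x)\|\le2|b_1|+2\|x\|$. So (4.6) holds when $|b_1|$ and $\|x\|$ are at most $1/(2c)$.

If $b_1\ne0$, the vector $(Dg(0)w)b=\langle w,b\rangle e_1+b_1w$ is nonzero. Otherwise its inner product with $b$ would give $\langle w,b\rangle=0$, and then $b_1w=0$. By compactness, $\|(Dg(x)w)b\|$ is bounded away from zero for $|b_1|\ge1/(2c)$ and small $x$. Hence (4.6) holds there too, for small $p$.

(b) Suppose that there is a common kernel, and let $b'$ be the component of $b$ orthogonal to it. There are $c_1,c_2>0$ with
$$
\|g(w)b\|\ge c_1\|b'\|,\qquad\|\nabla h_b\|\le c_2\|b'\|^2
$$
for all unit $w$ and $b$. So (4.6) holds for small $p$.

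Conversely, let the pair be exceptional and let $g(w)b=0$ for unit vectors $w,b$. By (4.5), $g^*(bb^\top)=0$. Choose $\delta>0$ so small that $p_0=\delta(I-2bb^\top)$ lies in an open neighborhood where (3.4) holds with $c=1$.

Repeat the congruence argument of Step 1 from $p_0$, whose negative part is $-\delta bb^\top$. The left side of (4.4) is now zero because $g$ is linear. We obtain $g^*(S^\top bb^\top+bb^\top S)=0$ for all $S$, that is, $g(w')b=0$ for all $w'$. Thus all the kernels coincide.

The last assertion follows by applying [3] on the orthogonal complement of the common kernel. ∎

## 5. A weaker intrinsic condition and convergence of Riemannian ALM

We return to $C^2$ data and consider $\kappa>-\infty$. The Hessian bound (3.4) is then negative and involves the gradient at a moving point. Integrating it along a segment does not directly show that stationary points are minimizers. We use a mountain pass argument instead.

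Let $B$ be the closed ball of radius $r$ about $0$ in a Euclidean space. A *KKT point* of $F$ on $B$ is a point $\xi\in B$ such that $\nabla F(\xi)+\mu\xi=0$ for some $\mu\ge0$ with $\mu(r-\|\xi\|)=0$.

**Lemma 5.1.** *Let $C>0$ and $4Cr<1$. Suppose that $h$ has a Lipschitz gradient and satisfies $\nabla^2h\succeq-C\|\nabla h\|I$ on a neighborhood of $B$.*

(a) *If $\psi$ is $C^2$ near $B$ and $\nabla^2\psi\succ C\|\nabla\psi\|I$ on $B$, then $h+\psi$ has exactly one KKT point on $B$, its unique minimizer.*

(b) *Every KKT point of $h$ minimizes $h$ on $B$. Moreover, for all $\xi,\xi'\in B$,*

$$
h(\xi')\ge h(\xi)+\langle\nabla h(\xi),\xi'-\xi\rangle-C\|\nabla h(\xi)\|\,\|\xi'-\xi\|^2.\tag{5.1}
$$

*Proof.* (a) Let $\xi$ be a KKT point of $F=h+\psi$ with multiplier $\mu$. The Hessian of $F+\frac\mu2\|\cdot\|^2$ is bounded below by the continuous matrix function $\nabla^2\psi+(\mu-C\|\nabla h\|)I$. This matrix is positive definite at $\xi$, because $\|\nabla h(\xi)\|\le\|\nabla\psi(\xi)\|+\mu r$. Hence every KKT point is a strict local minimizer of $F$ on $B$.

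For small $s>0$, the map $\Gamma(\xi)=\Pi_B(\xi-s\nabla F(\xi))$ is continuous, fixes the KKT points, and strictly decreases $F$ at all other points.

Suppose that there are two KKT points. Among the compact connected subsets of $B$ containing both, choose $K$ minimizing $M=\max_KF$. Such a set exists by compactness in the Hausdorff metric. Since $\Gamma(K)$ is a competitor, some $\xi\in K$ satisfies
$$
F(\Gamma(\xi))\ge M\ge F(\xi).
$$
Then $\xi$ is a KKT point with $F(\xi)=M$. As a strict local minimizer, it is isolated in $K$. This contradicts the connectedness of $K$.

(b) Let $\xi$ be a KKT point of $h$. Apply (a) with $\psi=\frac\tau2\|\cdot-\xi\|^2$ and let $\tau\downarrow0$. This shows that $\xi$ is a minimizer, and proves (5.1) when $\nabla h(\xi)=0$.

For any $\xi\in B$ with $v=\nabla h(\xi)\ne0$, take
$$
\psi=-\langle v,\cdot-\xi\rangle+C\|v\|\,\|\cdot-\xi\|^2.
$$
Then $\nabla^2\psi=2C\|v\|I$ and $\|\nabla\psi\|\le(1+4Cr)\|v\|<2\|v\|$ on $B$. Since $\xi$ is stationary for $h+\psi$, part (a) gives (5.1). ∎

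**Theorem 5.2.** *Let $f,g$ be $C^2$ and let $R$ be any retraction. The following statements are equivalent:*

(i) *$\kappa>-\infty$.*

(ii) *There are $\rho,C>0$ such that $h=l_R^\rho(\cdot,y)$ satisfies (5.1) for all $(\xi,\xi',y)$ near $(0,0,\bar y)$.*

(iii) *There are $\rho>0$ and a neighborhood $\mathcal U\times\mathcal Y$ of $(\bar x,\bar y)$ with the following property. For all $(x_0,y)\in\mathcal U\times\mathcal Y$ and all $\tau>0$, any stationary point in $\mathcal U$ of*
$$
l^\rho(\cdot,y)+\tfrac\tau2d^2(\cdot,x_0)
$$
*is the unique minimizer of this function on $\mathcal U$.*

*Proof.* Assume (i). By Remark 3.4, Lemma 5.1 applies on all small balls to $l_R^\rho(\cdot,y)$, with the same $\rho$ and $C$ for all $y$ near $\bar y$. This gives (ii). At $\xi=0$ and $x_0=\bar x$, the function $\frac12d^2(R(\cdot),x_0)$ has gradient $0$ and Hessian $I$. So for $\xi$ and $x_0$ nearby, all its positive multiples satisfy the hypothesis on $\psi$ in Lemma 5.1(a). This gives (iii).

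Under (ii), a second-order expansion gives $\nabla^2h\succeq-2C\|\nabla h\|I$. Hence (i) holds by Remark 3.4.

Assume (iii), and fix a small $\delta>0$. Let $(x,y)$ be near $(\bar x,\bar y)$ and put $v=\operatorname{grad}_xl^\rho(x,y)$. If $v\ne0$, choose
$$
x_0=\operatorname{Exp}_x(\delta v/\|v\|),\qquad\tau=\|v\|/\delta.
$$
Then $x$ is stationary for the function in (iii), and so minimizes it. If $h=l^\rho_R(\cdot,y)$ has a Hessian at $\xi=R^{-1}(x)$, it follows that
$$
\nabla^2h(\xi)\succeq-2\tau I\succeq-(4/\delta)\|\nabla h(\xi)\|I.
$$
If $v=0$, the same bound follows by taking $x_0=x$ and $\tau\downarrow0$. Remark 3.4 again gives (i). ∎

We next show that this condition suffices for RALM. The new step is the identity (5.4) below, which is obtained in [16, 21] from convexity in the primal variable. Once it is available, the convergence argument follows Rockafellar [13, 14, 16], and the rate estimate follows Luque [10].

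**Theorem 5.3.** *Let $f,g$ be $C^2$ and $\kappa>-\infty$. There are $\bar\rho,\delta>0$ and a compact neighborhood $\mathcal U$ of $\bar x$ such that, with*
$$
\Psi(y)=\min_{x\in\mathcal U}l^{\bar\rho}(x,y),\qquad Z=\operatorname{argmax}\Psi,
$$
*the following statements hold.*

(a) *The point $\bar x$ solves (1.1) on $\mathcal U$, $\bar y\in Z$, and the two optimal values agree.*

(b) *Run (1.3) with $x^{k+1}\in\mathcal U$, with $\tilde\rho_k=\rho_k-\bar\rho\ge\gamma$ for some $\gamma>0$, and with*

$$
2\tilde\rho_k\Big[l^{\rho_k}(x^{k+1},y^k)-\min_{\mathcal U}l^{\rho_k}(\cdot,y^k)\Big]\le\varepsilon_k^2,\tag{5.2}
$$

*where $\varepsilon_k\ge0$ and $\|y^0-\bar y\|+\sum_k\varepsilon_k<\delta$. Then $y^{k+1}$ is within $\varepsilon_k$ of the dual proximal point*
$$
\hat y^k=\operatorname*{argmax}_y\Big\{\Psi(y)-\frac{1}{2\tilde\rho_k}\|y-y^k\|^2\Big\}.
$$
*The multipliers converge to some $y^*\in Z$, and every accumulation point of $\{x^k\}$ solves (1.1) on $\mathcal U$.*

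(c) *Suppose in addition that the right side of (5.2) is multiplied by $\min\{1,\|y^{k+1}-y^k\|^2\}$, and that $\Psi\le\max\Psi-b\operatorname{dist}^2(\cdot,Z)$ near $y^*$ for some $b>0$. Then, for large $k$,*
$$
\operatorname{dist}(y^{k+1},Z)\le\Big(\frac1{\sqrt{1+b^2\tilde\rho_k^2}}+\frac{\varepsilon_k}{1-\varepsilon_k}\Big)\operatorname{dist}(y^k,Z).
$$

*Proof.* For a finite concave function $\Phi$ and $s>0$, write
$$
\Phi_s(y)=\max_{y'}\{\Phi(y')-\|y'-y\|^2/(2s)\}.
$$
The gradient of $\Phi_s$ is $s^{-1}$-Lipschitz, and the maximizer is $y+s\nabla\Phi_s(y)$. Conjugacy in (1.2) gives

$$
l^{\rho+s}(x,\cdot)=\big(l^\rho(x,\cdot)\big)_s.\tag{5.3}
$$

(a) Choose a level $\hat\rho$ and a neighborhood $\hat{\mathcal Y}$ of $\bar y$ such that Lemma 5.1 applies to $l^{\hat\rho}_{\operatorname{Exp}}(\cdot,y')$ on all small balls, uniformly in $y'\in\hat{\mathcal Y}$. Put $\bar\rho=\hat\rho+1$. Since $\nabla_yl^{\bar\rho}(\bar x,\bar y)=0$, we can choose such a ball $B$ and an open ball $\mathcal Y$ of radius $\delta$ about $\bar y$ so that
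$$
y':=y+\nabla_yl^{\bar\rho}(x,y)\in\hat{\mathcal Y}\quad\text{for all }x\in\mathcal U:=\operatorname{Exp}(B),\ y\in\mathcal Y.
$$
Let $\Phi=\min_{x\in\mathcal U}l^{\hat\rho}(x,\cdot)$.

Take $y\in\mathcal Y$ and a KKT point $x$ of $l^{\bar\rho}(\cdot,y)$ on $\mathcal U$. By (5.3), the function $l^{\bar\rho}(\cdot,y)-l^{\hat\rho}(\cdot,y')$ attains its minimum over $\mathcal M$ at $x$. So $x$ is also a KKT point of $l^{\hat\rho}(\cdot,y')$, and it is a minimizer by Lemma 5.1(b). Therefore
$$
l^{\bar\rho}(x,y)=\Phi(y')-\tfrac12\|y'-y\|^2\le\Phi_1(y)\le\Psi(y)\le l^{\bar\rho}(x,y).
$$
Equality holds throughout. Hence $x$ minimizes $l^{\bar\rho}(\cdot,y)$ on $\mathcal U$, we have $\Psi=\Phi_1$ on $\mathcal Y$, and
$$
\nabla\Psi(y)=y'-y=\nabla_yl^{\bar\rho}(x,y).
$$
Taking $(x,y)=(\bar x,\bar y)$ gives $\Psi(\bar y)=f(\bar x)+\theta(\bar z)$. Since $\Psi\le f(x)+\theta(g(x))$ for every $x\in\mathcal U$, (a) follows.

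(b) Suppose that $y^k\in\mathcal Y$, and write $s=\tilde\rho_k$. Nonexpansiveness of the proximal map gives $\|\hat y^k-\bar y\|\le\|y^k-\bar y\|$, so $\hat y^k\in\mathcal Y$. If $\hat x$ minimizes $l^{\bar\rho}(\cdot,\hat y^k)$ on $\mathcal U$, then
$$
\nabla_yl^{\bar\rho}(\hat x,\hat y^k)=\nabla\Psi(\hat y^k)=(\hat y^k-y^k)/s.
$$
Thus $\hat y^k$ attains the maximum in (5.3) for $l^{\rho_k}(\hat x,y^k)$, whose value is $\Psi_s(y^k)$. Also $l^{\rho_k}(x,\cdot)\ge\Psi_s$ for every $x\in\mathcal U$. Consequently,

$$
\min_{\mathcal U}l^{\rho_k}(\cdot,y^k)=\Psi_s(y^k).\tag{5.4}
$$

In the inequality $l^{\rho_k}(x^{k+1},y^k+d)\ge\Psi_s(y^k+d)$, use concavity on the left and the Lipschitz gradient on the right. This yields
$$
s\big[l^{\rho_k}(x^{k+1},y^k)-\Psi_s(y^k)\big]\ge\langle\hat y^k-y^{k+1},d\rangle-\tfrac12\|d\|^2.
$$
With $d=\hat y^k-y^{k+1}$, (5.2) and (5.4) give $\|y^{k+1}-\hat y^k\|\le\varepsilon_k$. By induction, all $y^k$ lie in $\mathcal Y$. A proximal point sequence with summable errors and stepsizes bounded away from zero converges to a solution whenever one exists [14, Theorem 1]. Hence $y^k\to y^*\in Z$.

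Let $x^*$ be an accumulation point of $\{x^k\}$. Since $l^{\bar\rho+\gamma}\le l^{\rho_k}$, (5.2) and (5.4) imply
$$
l^{\bar\rho+\gamma}(x^*,y^*)\le\max\Psi\le l^{\bar\rho}(x^*,y^*).
$$
By (5.3), equality holds and $\nabla_yl^{\bar\rho}(x^*,y^*)=0$. So the minimum in (1.2) is attained at $u=0$, and $f(x^*)+\theta(g(x^*))=\max\Psi$.

(c) For large $k$, the growth condition and concavity give
$$
b\operatorname{dist}(\hat y^k,Z)\le\|\nabla\Psi(\hat y^k)\|=\|\hat y^k-y^k\|/s.
$$
Firm nonexpansiveness gives
$$
\operatorname{dist}^2(\hat y^k,Z)+\|\hat y^k-y^k\|^2\le\operatorname{dist}^2(y^k,Z).
$$
The tighter stopping rule gives $\|y^{k+1}-\hat y^k\|\le\varepsilon_k(1-\varepsilon_k)^{-1}\|\hat y^k-y^k\|$. These three inequalities prove (c). ∎

## 6. Applications and examples

### 6.1. Compressed modes and robust matrix completion

Both models of [21, Section 7] have polyhedral $\theta$. Assume that the underlying manifold has dimension at least two.

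For compressed modes, $\mathcal M$ is a Stiefel manifold, $g(X)=X$ and $\theta=\mu\|\cdot\|_1$ with $\mu>0$. Any zero entry $\bar X_{ij}=0$ produces a kink. Otherwise the matrix unit $E_{ij}$ would be normal to $\mathcal M$, so $E_{ij}=\bar XS$ with $S$ symmetric. But $S=\bar X^\top E_{ij}$ is supported on column $j$, and $S_{jj}=\bar X_{ij}=0$. Symmetry would force $S=0$, a contradiction.

For robust matrix completion on the fixed-rank manifold, $E_{ij}$ is normal at $\bar X$ only if row $i$ and column $j$ of $\bar X$ both vanish. So an exactly fitted observation produces a kink whenever its row or its column in $\bar X$ is nonzero.

At all such points, Theorem 4.5(a) and [21, Theorem 4.7] show that variational sufficiency under every retraction is equivalent to the M-SSOSC. Neither strict complementarity nor uniqueness of the multiplier is needed.

### 6.2. A problem with no admissible retraction

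Let $\mathcal M=\mathbb R^4$ and
$$
f(x)=\tfrac12x_3^2+x_4^4,\qquad g(x)=(x_1,\ x_2,\ x_3+x_1^2+x_2^2).
$$
Let $\theta$ be the indicator function of $K=\{z:|z_1|\le z_3,\ |z_2|\le z_3\}$. Its polar cone is $K^\circ=\{y:|y_1|+|y_2|\le-y_3\}$.

The origin is a minimizer with unique multiplier $\bar y=0$. Second-order sufficiency fails, since there is no quadratic growth in $x_4$. For $y=y(p)\in K^\circ$,
$$
v=(y_1+2y_3x_1,\ y_2+2y_3x_2,\ x_3+y_3,\ 4x_4^3),\qquad\nabla^2_{xx}L=\operatorname{diag}(2y_3,2y_3,1,12x_4^2).
$$

First we show that $\kappa\ge-4$. If $y$ is on the boundary of $K^\circ$ and $x$ is small, then $\|v\|\ge|y_3|/2$, so $A_\rho\succeq-4\|v\|I$. If $y$ is in the interior, then $G_\rho=\rho I$. The first three columns of $Dg(0)$ form the identity, so $A_\rho\succeq0$ for small $(x,y)$.

Next we show that no retraction is admissible. Take $x=te_3$, $y=t(\pm1,0,-1)$ and $w=e_2$, with $t>0$ small. Each of these two vectors $y$ spans an extreme ray of $K^\circ$ orthogonal to $Dg(x)w$, and $v=\pm te_1$. By (F), inequality (3.2) would require
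$$
-2t\pm t\langle e_1,a_R(te_3)[e_2,e_2]\rangle\ge0
$$
for both signs, whatever the level. Adding the two inequalities gives a contradiction.

Theorem 5.3 nevertheless applies. Its growth condition also holds. For small $u$, the solution of $g(x)=-u$ with $x_4=0$ has $f(x)=O(\|u\|^2)$. Inserting it in (1.2), with $u$ a small fixed positive multiple of $y$, gives $\Psi(y)\le-b\|y\|^2$ near $0$ for some $b>0$. Under the stopping rule of Theorem 5.3(c), the multipliers therefore converge Q-linearly.

## 7. Conclusion

The convexity margin describes how variational sufficiency depends on the retraction. For $C^3$ data, the condition holds under every retraction only if it is strong, provided that $H\ne0$. The same is true at kinks of polyhedral problems in dimension at least two, and at kinks of semidefinite programs under the assumptions of Theorem 4.6. The weaker requirement $\kappa>-\infty$ is also intrinsic and retains the local duality behind RALM.

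Our explicit list of exceptions is complete for analytic polyhedral problems with $n\ge2$ and for homogeneous linear matrix inequalities. For other models with $H=0$, the criterion $\kappa=+\infty$ remains exact, but we have not reduced it in general to conditions on finitely many derivatives of the data.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[2] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM Journal on Optimization, 22 (2012), pp. 135–158.

[3] J. F. Adams, P. D. Lax, and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proceedings of the American Mathematical Society, 16 (1965), pp. 318–322; correction, 17 (1966), pp. 945–947.

[4] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, (2026).

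[5] N. Boumal, C. Criscitiello, and Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972, (2026).

[6] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM Journal on Optimization, 22 (2012), pp. 384–407.

[7] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684, (2026).

[8] N. T. V. Hang and M. E. Sarabi, *Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems*, SIAM Journal on Optimization, 31 (2021), pp. 2665–2694.

[9] W. Huang and K. Wei, *Riemannian proximal gradient methods*, Mathematical Programming, 194 (2022), pp. 371–413.

[10] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM Journal on Control and Optimization, 22 (1984), pp. 277–293.

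[11] V. T. Phat and R. T. Rockafellar, *Convexity characterizations of functions and sets via variational modulus of convexity*, arXiv:2611.39392, (2026).

[12] R. A. Poliquin, *Integration of subdifferentials of nonconvex functions*, Nonlinear Analysis, 17 (1991), pp. 385–398.

[13] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Mathematics of Operations Research, 1 (1976), pp. 97–116.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, 14 (1976), pp. 877–898.

[15] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Mathematical Programming, 198 (2023), pp. 159–194.

[16] R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Mathematical Programming, 199 (2023), pp. 375–420.

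[17] D. F. Sun and J. Sun, *Semismooth matrix-valued functions*, Mathematics of Operations Research, 27 (2002), pp. 150–169.

[18] S. W. Wang, C. Ding, Y. J. Zhang, and X. Zhao, *Strong variational sufficiency for nonlinear semidefinite programming and its implications*, arXiv:2210.04448, (2022).

[19] Y. Wang and K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434, (2024).

[20] Y. Zhou, C. Bao, C. Ding, and J. Zhu, *A semismooth Newton based augmented Lagrangian method for nonsmooth optimization on matrix manifolds*, Mathematical Programming, 201 (2023), pp. 1–61.

[21] Y. X. Zhou, C. Ding, and Y. J. Zhang, *Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds*, preprint, version of October 31, 2023.
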